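\documentclass[11pt]{amsart}
\usepackage{amssymb, tikz, natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rt}{\mathsf{r}}
\newcommand{\event}{\mathfrak{e}}
\newcommand{\wms}{\mathrel{\sigma}}
\newcommand{\sms}{\mathrel{\Sigma}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[The sure-thing principle and antipodal payoffs]{The sure-thing principle, antipodal payoffs,\\ and the number of states of nature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A \emph{plan} assigns one of $m \ge 3$ alternatives to each evidential state. On a countable tree of evidence, a version of the sure-thing principle is known to characterize the plans that strictly maximize conditional expected utility for \emph{some} payoffs. Here the payoffs are fixed, and depend on finitely many states of nature. The principle remains the only restriction on finite tree plans if, and only if, some belief makes all alternatives equally good and the payoff vectors, restricted to the support of that belief, are \emph{strictly antipodal}. It follows that $\log_2 m + O(1)$ states, with a single payoff matrix, rationalize every finite tree plan that obeys the principle. No smaller number will do, even if the payoffs may be fitted to the plan. For infinite trees, and for finite evidential structures that are not trees, the number of states that a rationalizable plan may require is exactly $m$.
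\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A Bayesian explanation of a person's choices has two parts. There is something uncertain that the person cares about, and there is evidence that matters because it bears on that thing. \citet{GP} and \citet{BG} have shown that, when evidence unfolds as a tree, a pattern of choices has a Bayesian explanation exactly when it obeys a weak form of the sure-thing principle of \citet{Savage}: an alternative that would be chosen after every possible next observation must be chosen now. Borhani and Green call this condition \emph{immediate-dominance} (\emph{ID}) \emph{consistency}.

The explanation that Borhani and Green construct does not keep the two parts separate. Its sample points are built from the choices to be explained, and its utilities record which alternatives are going to be chosen. They themselves remark that their theory admits models quite unlike the intended ones \citep[section 6.3]{BG}. In a statistical or economic application, by contrast, there is a set of \emph{states of nature}, often a small one, and a table of payoffs that is specified before any evidence is considered.

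Two questions are studied in this article. (a) For which payoff tables is ID consistency all that Bayesian rationality implies? (b) How many states of nature must be attributed to an agent in order to explain an ID-consistent plan? Throughout, there are finitely many states of nature and $m \ge 3$ alternatives. As in \citet{BG}, the chosen alternative must be the \emph{unique} maximizer of conditional expected payoff.\footnote{If ties could be broken at will, then a constant payoff would explain every plan.} One table that answers to question (a) is known. It is that of an agent who tries to guess which of $m$ states obtains \citep{SY}. Thus $m$ states are enough.

Question (a) is answered in sections \ref{sec:finite} and \ref{sec:infinite}. Call a payoff table \emph{antipodal} if there is a belief that leaves the agent indifferent among all the alternatives and from which, for any two alternatives, some two-outcome experiment would lead to the first being strictly best after one outcome and the second after the other. Proposition \ref{prp:finite} states that ID consistency characterizes rational plans on finite trees if, and only if, the table is antipodal. For any other table, a vanishing fraction of the ID-consistent plans for a long sequence of coin tosses are rational. When infinite trees are admitted, the necessary and sufficient condition is stronger: no lottery over alternatives may weakly dominate a different lottery (proposition \ref{prp:infinite}). For generic tables, proposition \ref{prp:generic} also determines the subsets of alternatives within which ID consistency suffices.

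Question (b) is answered in section \ref{sec:count}. In geometric terms, antipodality requires that any two payoff vectors lie on parallel hyperplanes with all the others strictly between them. Such sets have long been studied in convex geometry, and their size can be exponential in the dimension \citep{DG, Gr, GH}. Let $d(m)$ be the least dimension in which one of them has $m$ points. Proposition \ref{prp:count} states that the largest number of states required by an ID-consistent finite tree plan is exactly $d(m)+1$, which lies between $\log_2 m + 1$ and $\log_2 m + 3$. For example, one table with 12 states explains every such plan with 1024 alternatives, however large the tree may be, while some plans are explained by no table with 11 states. For trees of depth at most $n$, the number is $\min\{2n, \log_2 m\}$ up to an absolute additive constant. For infinite trees, and also for finite structures in which evidential states overlap, it is $m$.

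The concluding section \ref{sec:remarks} discusses antecedent research, the depth of tree needed to detect a failure of antipodality, and evidence that does not form a tree.

These results cut in two directions. Choices on a finite tree can reveal only logarithmically much about the size of an agent's state space. But a table that explains every consistent plan with fewer than $m$ states is non-generic, and for some plans it has to portray the agent as being initially almost indifferent, to a degree that is exponential in the depth of the tree.

\section{Evidence, plans, and payoffs}\label{sec:model}

\subsection{Evidential structures and plans}

The definitions in this subsection are those of \citet{BG}. An \emph{e-structure} is a set $\X$ of at least two \emph{e-states}, partially ordered by a relation $\wms$ (``is weakly more specific than'') with strict part $\sms$. It has a least specific element, the \emph{root} $\rt$. Two e-states are \emph{incompatible} if no e-state is weakly more specific than both. The order is required to be \emph{separative}: unless $x \wms z$, some $y \wms x$ is incompatible with $z$. A \emph{leaf} is a maximally specific e-state. The \emph{successors} of $x$ are the e-states immediately more specific than $x$, and they form the set $Y(x)$.

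An e-structure is a \emph{tree} if, for each $x$, the set $\{ y \mid x \sms y\}$ is a finite chain. The cardinality of that set is the \emph{depth} of $x$, and the depth of a finite tree is the greatest depth of its e-states. For a tree, separativeness amounts to every non-leaf having at least two successors. A \emph{branch} is a maximal chain. All trees in this article are finite or countably infinite.

Let $A$ be a set of $m$ \emph{alternatives}, where $3 \le m < \infty$. A \emph{plan} is a function $\zeta \colon \X \to A$, and a \emph{tree plan} is a plan on a tree. A plan is \emph{ID consistent} if, for all $x$ and $a$,
\begin{equation}\label{eqn:id}
[\,Y(x) \neq \emptyset \text{ and } \zeta(y) = a \text{ for all } y \in Y(x)\,] \implies \zeta(x) = a.
\end{equation}

An \emph{embedding} of $\X$ in a measurable space $(\Omega, \mathcal{B})$ assigns to each $x$ a nonempty event $\event(x)$, subject to four requirements: $\event(\rt) = \Omega$; $\event(x) = \bigcup_{z \sms x} \event(z)$ unless $x$ is a leaf; $\event(x) \subseteq \event(y)$ iff $x \wms y$; and $\event(x) \cap \event(y) = \emptyset$ iff $x$ and $y$ are incompatible. A plan is \emph{SCEU rational} (for ``subjective conditional expected utility'') if there are an embedding, a countably additive probability $\pi$, and bounded measurable functions $f_a \colon \Omega \to \R$ such that
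\begin{equation}\label{eqn:sceu}
\int_{\event(x)} f_{\zeta(x)} \, d\pi > \int_{\event(x)} f_a \, d\pi \qquad \text{for all } x \text{ and all } a \neq \zeta(x).
\end{equation}

\subsection{Rationality relative to a decision problem}

A \emph{decision problem}, $u$, consists of a finite, nonempty set $\Theta$ of \emph{states of nature} and a payoff vector $u_a \in \R^\Theta$ for each $a \in A$. A plan is \emph{$u$-rational} if \eqref{eqn:sceu} can be satisfied with $f_a = u_a \circ \tau$ for some measurable $\tau \colon \Omega \to \Theta$. The joint distribution of state and evidence is thus unrestricted, but evidence affects payoffs only through what it indicates about the state. The \emph{margin} of such a rationalization is the least difference between the two sides of \eqref{eqn:sceu} at $x = \rt$.

A \emph{belief} is a probability vector on $\Theta$, and a \emph{lottery} is a probability vector on $A$. The lottery concentrated on $a$ is $\delta_a$. Only differences among expected payoffs matter, so define
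\[
Z = \Bigl\{ v \in \R^A \Bigm| \sum_a v(a) = 0 \Bigr\}, \qquad (U\mu)(a) = \mu \cdot u_a - \frac1m \sum_b \mu \cdot u_b .
\]
Then $U \colon \R^\Theta \to Z$ is linear, and $K = U(\R_+^\Theta)$ is a polyhedral cone. Let $\opt(v)$ be the set of alternatives at which $v \in \R^A$ is greatest, and abbreviate $\opt(U\mu)$ to $\opt(\mu)$. A subset of $A$ is an \emph{optimal set} if it equals $\opt(\mu)$ for some belief $\mu$. Put $R = \max_{a,b,\theta} [u_a(\theta) - u_b(\theta)]$.

\begin{lemma}\label{lem:weights}
A tree plan $\zeta$ is $u$-rational if, and only if, there is a function $\mu \colon \X \to \R_+^\Theta$ such that
\begin{align}
\mu(x) &= \textstyle\sum_{y \in Y(x)} \mu(y) &&\text{for every non-leaf } x, \label{eqn:add}\\
\opt(\mu(x)) &= \{\zeta(x)\} &&\text{for every } x. \label{eqn:opt}
\end{align}
When $\mu$ is scaled so that $\mu(\rt)$ is a belief, the rationalization and $\mu$ are related by $\mu(x)(\theta) = \pi(\event(x) \cap \tau^{-1}(\theta))$.
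\end{lemma}

\begin{proof}
In a tree, distinct successors of $x$ are incompatible, and each $z \sms x$ is weakly more specific than one of them. Their events therefore partition $\event(x)$, if $x$ is not a leaf. Given a rationalization, the stated formula consequently defines a function that satisfies \eqref{eqn:add} and \eqref{eqn:opt}.

Conversely, let $\mu$ be given. By \eqref{eqn:opt}, $\mu(\rt) \neq 0$, so it can be scaled to be a belief. Let $\Omega$ consist of the pairs $(\theta, \beta)$ of a state and a branch, let $\tau(\theta,\beta) = \theta$, and let $\event(x) = \{ (\theta,\beta) \mid x \in \beta \}$. Let $\tau$ and these sets generate $\mathcal{B}$. Then $\event$ is an embedding, separativeness being what ensures that $\event(x) \subseteq \event(y)$ implies $x \wms y$. Draw $\theta$ from $\mu(\rt)$. Then generate a branch by starting at $\rt$ and moving from each non-leaf $x$ that is reached to $y \in Y(x)$ with probability $\mu(y)(\theta)/\mu(x)(\theta)$. The law $\pi$ of the resulting pair satisfies the stated formula, so \eqref{eqn:opt} yields \eqref{eqn:sceu}.
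\end{proof}

It is immediate from \eqref{eqn:add} and \eqref{eqn:opt} that a $u$-rational tree plan is ID consistent. Only the converse is at issue.

Let $H \subseteq Z$ be a convex cone. A \emph{valuation in $H$} of a finitely branching tree plan is a function $V \colon \X \to H$ that satisfies \eqref{eqn:add} and \eqref{eqn:opt} in place of $\mu$. A finite tree plan is $u$-rational iff it has a valuation in $K$. In one direction, take $V = U \circ \mu$. In the other, select nonnegative preimages of $V$ at the leaves and add them up.

Lottery $p$ \emph{dominates} lottery $q$ if $\sum_a p(a) u_a \ge \sum_a q(a) u_a$ in every coordinate, equality being permitted. Equivalently, $p \cdot v \ge q \cdot v$ for all $v \in K$. If one lottery dominates a different one, then cancelling their common part and rescaling produces such a pair with disjoint supports.

\subsection{Antipodal decision problems}

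A family $(w_a)_{a \in A}$ of points in a vector space is \emph{strictly antipodal} if, whenever $a \neq b$, there is a linear functional $\ell$ such that $c \mapsto \ell(w_c)$ has its unique maximum at $a$ and its unique minimum at $b$ \citep{Gr}.

Define $u$ to be \emph{antipodal} if there is a belief $\mu^*$ such that $\opt(\mu^*) = A$ and the restrictions of the vectors $u_a$ to $\supp \mu^*$ are strictly antipodal.\footnote{This agrees with the description in section \ref{sec:intro}. If $w$ represents $\ell$ and vanishes off $\supp \mu^*$, then $\mu^* + \varepsilon w$ and $\mu^* - \varepsilon w$ are proportional to posteriors at which $a$ and $b$, respectively, are uniquely best. Conversely, if $\mu^*$ is an average of two such posteriors, then the first of them can serve as $\ell$.}

A failure of strict antipodality can be expressed by lotteries. Call two lotteries $p$ and $q$ a \emph{heavy pair} if their supports are disjoint and
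\[
\max_a p(a) + \max_b q(b) \ge 1.
\]

\begin{lemma}\label{lem:heavy}
If a family $(w_a)_{a \in A}$ in $\R^d$ is not strictly antipodal, then there is a heavy pair with $\sum_a p(a) w_a = \sum_a q(a) w_a$ and $|\supp p| + |\supp q| \le d+3$.
\end{lemma}

\begin{proof}
Suppose that the definition fails for $a$ and $b$. No linear functional is then positive on all of the vectors $w_a - w_c$ ($c \neq a$) and $w_c - w_b$ ($c \neq b$). By the separation theorem and Carath\'eodory's theorem, zero is a convex combination of at most $d+1$ of them. Let $\alpha \in Z$ be the same combination of the vectors $\delta_a - \delta_c$ and $\delta_c - \delta_b$. Then $\sum_c \alpha(c) w_c = 0$, and $\alpha$ has at most $d+3$ nonzero coordinates. The inequalities
\[
\alpha(a) \ge 0 \ge \alpha(b), \qquad \alpha(a) - \alpha(b) \ge \max \Bigl\{ 1, \sum_{c \notin \{a,b\}} |\alpha(c)| \Bigr\}
\]
hold because they hold for each of the vectors being combined. Rescale $\alpha$ so that $\sum_c |\alpha(c)| = 2$, and let $p$ and $q$ be its positive and negative parts. Then $p(a) + q(b) \ge 1$.
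\end{proof}

\begin{example}\label{xmpl:five}
There are four states and five alternatives, with payoffs
\begin{gather*}
u_{a_1} = (3,0,0,3), \qquad u_{a_2} = (0,3,0,3), \qquad u_{a_3} = (0,0,3,3),\\
u_{b_1} = (2,2,2,0), \qquad u_{b_2} = (0,0,0,6).
\end{gather*}
\end{example}

\begin{claim}
The decision problem in example \ref{xmpl:five} is antipodal.
\end{claim}

\begin{proof}
All five alternatives are optimal for the uniform belief. The payoff vectors have affine dimension three, so up to scale their only affine dependence is $\frac12(u_{b_1} + u_{b_2}) = \frac13(u_{a_1} + u_{a_2} + u_{a_3})$. Since $\frac12 + \frac13 < 1$, lemma \ref{lem:heavy} shows that they are strictly antipodal.
\end{proof}

\section{Finite tree plans}\label{sec:finite}

\subsection{ID consistency is not always sufficient for $u$-rationality}

\begin{example}\label{xmpl:bets}
An agent takes one side, $0$ or $1$, of each of two bets, and receives the sum of their payoffs. The agent chooses $01$ now, and will choose either $00$ or $10$ after one observation. This plan is ID consistent. It is not $u$-rational, because the position on the second bet is sure to be reversed.
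\end{example}

In example \ref{xmpl:bets}, the even lottery on $00$ and $11$ and the even lottery on $01$ and $10$ are a heavy pair with equal payoffs. It will now be shown that every heavy pair related by dominance gives rise to a counterexample, although the tree may have to be deeper.

Let $c_0, c_1, \dotsc$ be a finite or infinite sequence, of length at least two, in $A \setminus \{a\}$. The \emph{comb} $(a; c_0, c_1, \dotsc)$ is the tree plan in which $x_0 = \rt$, $Y(x_{t-1}) = \{x_t, y_t\}$, each $y_t$ is a leaf, $\zeta(x_t) = c_t$, and $\zeta(y_t) = a$. If the sequence ends with $c_n$, then $x_n$ is also a leaf. Figure \ref{fig:comb} shows a comb of depth three.

\begin{figure}[ht]\centering
\begin{tikzpicture}[xscale=1.3, yscale=.9]
\draw (0,3) node[above]{$x_0 \mapsto c_0$} -- (1,2) node[above right]{$x_1 \mapsto c_1$} -- (2,1) node[above right]{$x_2 \mapsto c_2$} -- (3,0) node[below]{$x_3 \mapsto c_3$};
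\draw (0,3) -- (-1,2) node[below]{$y_1 \mapsto a$};
\draw (1,2) -- (0,1) node[below]{$y_2 \mapsto a$};
\draw (2,1) -- (1,0) node[below]{$y_3 \mapsto a$};
\end{tikzpicture}
\caption{Diagram of the comb $(a; c_0, c_1, c_2, c_3)$}\label{fig:comb}
\end{figure}

\begin{lemma}\label{lem:comb}
Let $p$ and $q$ be lotteries with disjoint supports, and suppose that $p \cdot v \ge q \cdot v$ on a convex cone $H$. Let $V$ be a valuation in $H$ of the comb $(a; c_0, c_1, \dotsc)$, and put $r_t = V(x_t)(c_t) - V(x_t)(a)$. If $s \le t$ and $\supp q \subseteq \{c_s, \dotsc, c_t\}$, then
\begin{equation}\label{eqn:growth}
0 < r_s \le (1 - p(a)) \, r_t .
\end{equation}
If, in addition, $q(c_t) > 0$, then $p(a) + q(c_t) < 1$.
\end{lemma}

\begin{proof}
Let $g_j(c) = V(x_j)(c) - V(x_j)(a)$. Then $g_j(a) = 0$, and $g_j$ has its unique maximum, $r_j > 0$, at $c_j$. Since $V(x_j) = V(x_{j-1}) - V(y_j)$ and $a$ is optimal at $y_j$, each $g_j(c)$ is nondecreasing in $j$. Hence so is $r_j$. For $s \le j \le t$, it follows that $g_t(c_j) \ge r_j \ge r_s$. Therefore
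\[
r_s \le q \cdot g_t \le p \cdot g_t \le (1 - p(a)) \, r_t,
\]
which proves \eqref{eqn:growth} and shows that $p(a) < 1$. If $q(c_t) > 0$, then $p(c_t) = 0$, so the last inequality is strict. Also $q \cdot g_t \ge q(c_t) r_t$, because $g_t$ is positive on $\supp q$. Thus $q(c_t) < 1 - p(a)$.
\end{proof}

\begin{corollary}\label{cor:comb}
Let $p$ and $q$ be a heavy pair such that $p \cdot v \ge q \cdot v$ on $H$. Let $a$ maximize $p$. Let $c_0, \dotsc, c_n$, with $n \ge 1$, list $\supp q$, possibly with repetitions, and let $c_n$ maximize $q$. Then the comb $(a; c_0, \dotsc, c_n)$ has no valuation in $H$.
\end{corollary}

\subsection{ID consistency is sufficient exactly when $u$ is antipodal}

A \emph{splitting plan} is a finite tree plan in which each non-leaf has exactly two successors, and those two are assigned different alternatives. A splitting plan satisfies \eqref{eqn:id} vacuously. Finite combs are splitting plans.

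\begin{proposition}\label{prp:finite}
The following conditions on a decision problem $u$ are equivalent.
\begin{enumerate}
\item[(i)] Every ID-consistent finite tree plan is $u$-rational.
\item[(ii)] Every splitting plan is $u$-rational.
\item[(iii)] $u$ is antipodal.
\end{enumerate}
When they hold, the rationalization in \textup{(i)} can be chosen to give the leaves any prescribed positive probabilities that sum to one.
\end{proposition}

The substantial step is from (ii) to (iii), and three lemmas prepare for it. Lemma \ref{lem:shrink} shows that a cone in which all splitting plans have valuations can be shrunk without losing that property. Lemma \ref{lem:pointed} is used to show that every cone so obtained from $K$ contains a line. Lemma \ref{lem:subspace} extracts antipodality from the subspace that survives the shrinking. The first two lemmas are stated for a subset $S \subseteq A$ with $|S| \ge 2$, since they will be needed in that form in section \ref{sec:generic}.

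Call a convex cone $H \subseteq Z$ \emph{$S$-ample} if every splitting plan with values in $S$ has a valuation in $H$. Let $N_a = \{ v \in Z \mid a \in \opt(v) \}$, and define
\[
\Phi_S(H) = \bigcap_{a, b \in S,\ a \neq b} \bigl[ (H \cap N_a) + (H \cap N_b) \bigr].
\]
This is a convex cone contained in $H$. It is polyhedral if $H$ is.

\begin{lemma}\label{lem:shrink}
If $H$ is $S$-ample, then so is $\Phi_S(H)$.
\end{lemma}

\begin{proof}
List the pairs of distinct members of $S$ as $(a_1,b_1), \dotsc, (a_h,b_h)$. Given a splitting plan with values in $S$, make each of its leaves the root of a complete binary tree of depth $h$. Assign $a_i$ and $b_i$ to each pair of siblings at level $i$ of the added trees. The enlarged plan is a splitting plan with values in $S$, so it has a valuation $V$ in $H$.

Let $z$ be a leaf of the original tree. For each $i$, $V(z)$ is the sum of the values of $V$ at level $i$ below $z$, so it belongs to $(H \cap N_{a_i}) + (H \cap N_{b_i})$. Hence $V(z) \in \Phi_S(H)$. The other values of $V$ on the original tree are sums of these.
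\end{proof}

A cone $H$ is \emph{pointed} if $H \cap -H = \{0\}$.

\begin{lemma}\label{lem:pointed}
Let $H$ be polyhedral, pointed, and $S$-ample. For each $a \in S$, there is a nonzero $v \in H$ such that $S \setminus \{a\} \subseteq \opt(v)$.
\end{lemma}

\begin{proof}
Put $H_0 = H$, $H_{n+1} = \Phi_S(H_n)$, and $H_\infty = \bigcap_n H_n$. Choose a linear functional $\ell$ that is positive on $H \setminus \{0\}$, and let $B_n = \{ v \in H_n \mid \ell(v) = 1 \}$ for $n \le \infty$. These sets are compact and convex. For finite $n$, $H_n$ is $S$-ample by lemma \ref{lem:shrink}, so $B_n$ is nonempty. Hence $B_\infty$ is nonempty.

Let $v$ be an extreme point of $B_\infty$, and let $b$ and $c$ be distinct members of $S$. For each $n$, write $v = v'_n + v''_n$ with $v'_n \in H_n \cap N_b$ and $v''_n \in H_n \cap N_c$. The summands lie in the compact set $\{ w \in H \mid \ell(w) \le 1\}$. Passing to a subsequence gives $v = v' + v''$ with $v' \in H_\infty \cap N_b$ and $v'' \in H_\infty \cap N_c$. Since $v$ is extreme, both summands are nonnegative multiples of $v$. At least one is nonzero, so $b$ or $c$ belongs to $\opt(v)$. Thus $\opt(v)$ omits at most one member of $S$.

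Suppose that the conclusion fails for $a$. At each extreme point $v$ of $B_\infty$, $\opt(v)$ then omits a member of $S \setminus \{a\}$, and therefore contains $a$. Let $q$ be the uniform lottery on $S \setminus \{a\}$. The strict inequality $v(a) > q \cdot v$ holds at the extreme points of $B_\infty$, and so on their convex hull, which is $B_\infty$. By compactness, it holds on $B_n$ for some finite $n$. But $\delta_a$ and $q$ are a heavy pair. By corollary \ref{cor:comb}, some finite comb with values in $S$ has no valuation in $H_n$. This contradicts the $S$-ampleness of $H_n$.
\end{proof}

\begin{lemma}\label{lem:subspace}
Let $L \neq \{0\}$ be a linear subspace of $Z$ such that $\Phi_A(L) = L$. Whenever $a \neq b$, some vector in $L$ has its unique maximum at $a$ and its unique minimum at $b$.
\end{lemma}

\begin{proof}
Let $c \neq a$. There is a $v \in L \cap N_a$ with $v(a) > v(c)$. Otherwise $L \cap N_a \subseteq N_c$, so that $L = (L \cap N_a) + (L \cap N_c) \subseteq N_c$, although $N_c$ is pointed.

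Write $-v = v' + v''$ with $v' \in L \cap N_a$ and $v'' \in L \cap N_b$. The vector $w = v + v' = -v''$ belongs to $L$, is maximized at $a$, is minimized at $b$, and satisfies $w(a) > w(c)$. Interchanging $a$ and $b$ and reversing signs gives, for each $c \neq b$, a vector $w \in L$ that is maximized at $a$, is minimized at $b$, and satisfies $w(c) > w(b)$. The sum of all these vectors has the required property.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:finite}]
Condition (ii) is a special case of (i).

Assume (ii), which says that $K$ is $A$-ample. Put $H_0 = K$ and $H_{n+1} = \Phi_A(H_n)$. These cones are polyhedral and $A$-ample. The subspaces $H_n \cap -H_n$ decrease, so for some $n$ they coincide at $n$ and $n+1$. Call the common subspace $L$.

If $L = \{0\}$, then lemma \ref{lem:pointed} applies to $H_n$. A nonzero $v \in Z$ with $A \setminus \{a\} \subseteq \opt(v)$ is a positive multiple of $\frac1m \one - \delta_a$. So $H_n$ contains all $m$ of those vectors. Their sum is zero, which is impossible in a pointed cone. Therefore $L \neq \{0\}$.

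Let $v \in L$ and $a \neq b$. Since $v \in H_{n+1}$, it can be written as $v' + v''$ with $v' \in H_n \cap N_a$ and $v'' \in H_n \cap N_b$. Then $-v' = v'' + (-v) \in H_n$, so $v' \in L$, and likewise $v'' \in L$. Thus $\Phi_A(L) = L$.

By lemma \ref{lem:subspace}, for each $a \neq b$ there is a $v_{ab} \in L$ with unique maximum at $a$ and unique minimum at $b$. Because $L \subseteq K$, there are $\mu_{ab}$ and $\mu'_{ab}$ in $\R_+^\Theta$ with $U\mu_{ab} = v_{ab} = -U\mu'_{ab}$. Let $\mu^*$ be the belief proportional to $\sum_{a \neq b} (\mu_{ab} + \mu'_{ab})$. Then $U\mu^* = 0$, so $\opt(\mu^*) = A$. Each $\mu_{ab}$ vanishes off $\supp \mu^*$, and it is the functional that strict antipodality requires for $a$ and $b$. This proves (iii).

Finally, assume (iii). Let $W$ be the space of vectors in $\R^\Theta$ that vanish off $\supp \mu^*$ and whose coordinates sum to zero. For $a \neq b$, there is a $w_{ab} \in W$ such that $Uw_{ab}$ has unique maximum at $a$ and unique minimum at $b$. (The coordinate sum can be made zero by subtracting a multiple of $\mu^*$.) Choose these vectors so that $w_{ba} = -w_{ab}$, and put $w_{aa} = 0$.

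Let $\zeta$ be an ID-consistent finite tree plan. Define $\nu \colon \X \to W$ from the root downward. Set $\nu(\rt) = w_{\zeta(\rt) b}$ for some $b \neq \zeta(\rt)$. Given $\nu(x)$, with $\opt(\nu(x)) = \{\zeta(x)\}$, set
\[
\nu(y) = \frac{\nu(x)}{|Y(x)|} + \lambda_x \sum_{z \in Y(x)} w_{\zeta(y)\zeta(z)} \qquad \text{for } y \in Y(x).
\]
By antisymmetry, these vectors add up to $\nu(x)$. If $\zeta$ is constant on $Y(x)$, then the sum over $z$ vanishes, and $\opt(\nu(y)) = \{\zeta(y)\}$ by ID consistency. If not, then $\zeta(y)$ is uniquely optimal for the sum over $z$, and hence for $\nu(y)$ once $\lambda_x$ is large enough. So $\nu$ satisfies \eqref{eqn:add} and \eqref{eqn:opt}.

Let $P(x) > 0$ be the total prescribed probability of the leaves $z \wms x$. Since $\X$ is finite, $\mu(x) = P(x) \mu^* + \varepsilon \nu(x)$ is nonnegative for all $x$ when $\varepsilon > 0$ is small. It satisfies \eqref{eqn:add} and \eqref{eqn:opt}, and its coordinates sum to $P(x)$. Lemma \ref{lem:weights} yields (i) and the last assertion.
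\end{proof}

\subsection{Either all consistent plans are rational, or almost none}

Let $\X_n$ be the complete binary tree of depth $n$, which describes $n$ tosses of a coin. A statement holds for \emph{almost all} ID-consistent plans on $\X_n$ if the fraction of them for which it holds tends to one as $n \to \infty$, with $A$ held fixed.

Say that a tree plan $\eta$ \emph{occurs} in a tree plan $\zeta$ if there is an injection $\phi$ from the tree of $\eta$ to that of $\zeta$ such that $\zeta \circ \phi = \eta$ and $\phi(Y(x)) = Y(\phi(x))$ for every non-leaf $x$. In that case, if $\zeta$ is $u$-rational, then so is $\eta$: apply lemma \ref{lem:weights} to $\mu \circ \phi$.

\begin{lemma}\label{lem:occur}
Each splitting plan occurs in almost all ID-consistent plans on $\X_n$.
\end{lemma}

\begin{proof}
Whatever $\zeta(x)$ may be, \eqref{eqn:id} allows $m(m-1)+1$ assignments to the two successors of $x$, including every assignment of different alternatives. A uniformly random ID-consistent plan is thus generated by drawing $\zeta(\rt)$, and then these assignments, uniformly from the root downward. Let $\eta$ be a splitting plan of depth $h < n$, and condition on the plan down to depth $n-h-1$. For each of the $2^{n-h-1}$ e-states at that depth, consider the event that $\eta$ occurs with its root at the first successor. These events are conditionally independent. Each is ensured by specifying at most $2^h$ draws, so its probability is bounded below by a positive number that does not depend on $n$.
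\end{proof}

Proposition \ref{prp:finite} and lemma \ref{lem:occur} have the following consequence.

\begin{corollary}
If $u$ is not antipodal, then almost all ID-consistent plans on $\X_n$ fail to be $u$-rational.
\end{corollary}

\section{Countable tree plans}\label{sec:infinite}

\subsection{ID consistency is sufficient exactly when no lottery dominates another}

In the proof of proposition \ref{prp:finite}, the vectors $\nu(x)$ may grow with the depth of $x$, so $\varepsilon$ may have to be very small. The next result shows when this cannot be avoided.

\begin{proposition}\label{prp:infinite}
The following conditions on a decision problem $u$ are equivalent.
\begin{enumerate}
\item[(i)] Every ID-consistent plan on a countable tree is $u$-rational.
\item[(ii)] There is a $\kappa > 0$ such that every ID-consistent finite tree plan has a $u$-rationalization with margin at least $\kappa$.
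\item[(iii)] No lottery dominates a different lottery.
\end{enumerate}
If they fail then, for each $n \ge 1$, there is a comb of depth $n$ whose $u$-rationalizations, if any, all have margin at most $R(1 - 1/m)^{\lfloor n/m \rfloor}$.
\end{proposition}

Example \ref{xmpl:five} violates (iii). It therefore rationalizes every ID-consistent finite tree plan, but not every infinite one.

Sufficiency of (iii) is proved by the construction of \citet[propositions 2 and 3]{BG}, which the following lemma adapts to given payoffs. For a branch $\beta$ through $x$, let
\[
T(x,\beta) = \{ \zeta(y) \mid y \in \beta \text{ and } y \wms x \}
\]
be the set of alternatives chosen on $\beta$ from $x$ onward. If $\zeta$ is ID consistent and $a \neq \zeta(x)$, then $a \notin T(x,\beta)$ for some $\beta$. The reason is that a non-leaf at which $a$ is not chosen has a successor at which $a$ is not chosen.

\begin{lemma}\label{lem:branches}
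Let $\zeta$ be a tree plan. Suppose that, for each $x$ and each $a \neq \zeta(x)$, there is a branch $\beta$ through $x$ such that $T(x,\beta)$ is an optimal set that omits $a$. Then $\zeta$ has a $u$-rationalization with margin at least $\kappa$, where $\kappa > 0$ depends only on $u$.
\end{lemma}

\begin{proof}
For each optimal set $T \neq A$, fix a belief $\mu_T$ with $\opt(\mu_T) = T$. Let $\gamma > 0$ be the least value of $\mu_T \cdot (u_b - u_a)$, over all such $T$ and all $b \in T$ and $a \notin T$. Choose $\varepsilon \in (0,1)$ so that $R\varepsilon/(1-\varepsilon) \le \gamma/2$.

Enumerate the pairs $(x,a)$ with $a \neq \zeta(x)$ as $(x_0,a_0), (x_1,a_1), \dotsc$, in such a way that $x_j \sms x_i$ implies $j > i$. This can be done because only finitely many pairs are required to precede any given one. Let $\beta_i$ be a branch provided by the hypothesis for $(x_i,a_i)$, let $T_i = T(x_i,\beta_i)$, and define
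\[
\mu(x) = \sum_{i \,:\, x \in \beta_i} \varepsilon^i \mu_{T_i}.
\]
A branch through a non-leaf contains exactly one of its successors, so \eqref{eqn:add} holds.

Consider $\mu(x_i) \cdot (u_{\zeta(x_i)} - u_{a_i})$. Term $i$ contributes at least $\gamma \varepsilon^i$. If another term $j$ is present, then $x_i$ and $x_j$ both lie on $\beta_j$. If $x_i \wms x_j$, then $\zeta(x_i) \in T_j$, and the contribution is nonnegative. Otherwise $j > i$, and the contribution is at least $-R\varepsilon^j$. The total is at least $\gamma \varepsilon^i/2$, which proves \eqref{eqn:opt}.

The pairs at the root have indices $0, \dotsc, m-2$, and the coordinates of $\mu(\rt)$ sum to at most $1/(1-\varepsilon)$. So one may take $\kappa = (1-\varepsilon)\gamma\varepsilon^{m-2}/2$.
\end{proof}

For each $a$, let $\eta_a$ be an infinite comb $(a; c_0, c_1, \dotsc)$ whose sequence runs through $A \setminus \{a\}$ repeatedly in a fixed cyclic order. It is ID consistent.

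\begin{proof}[Proof of Proposition \ref{prp:infinite}]
Assume (iii). If $K \neq Z$, then some nonzero $\alpha \in Z$ satisfies $\alpha \cdot v \ge 0$ on $K$, and its normalized positive part dominates its normalized negative part. So $K = Z$, and every nonempty proper subset of $A$ is an optimal set. Lemma \ref{lem:branches} gives (i) and (ii).

Suppose that (iii) fails. Then some $p$ dominates some $q$ with disjoint support. Choose $a$ with $p(a) \ge 1/m$. Consider a $u$-rationalization of the comb $\eta_a$ cut off at depth $n$. Let $\mu$ be as in lemma \ref{lem:weights}, with $\mu(\rt)$ a belief, and apply lemma \ref{lem:comb} to $V = U \circ \mu$. Any $m$ consecutive terms of the sequence include $\supp q$, so \eqref{eqn:growth} gives $r_s \le (1 - 1/m) \, r_{s+m}$ whenever $s + m \le n$. Also $r_t \le R$ for all $t$. The margin is therefore at most
\[
r_0 \le R (1 - 1/m)^{\lfloor n/m \rfloor}.
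\]
This proves the last assertion and refutes (ii). A rationalization of $\eta_a$ itself would satisfy the bound for every $n$, contrary to $r_0 > 0$. So (i) also fails.
\end{proof}

\subsection{Generic payoffs and subsets of alternatives}\label{sec:generic}

Call $u$ \emph{generic} if, after a column of ones has been appended to the $A \times \Theta$ payoff matrix, every square submatrix is nonsingular. This holds outside a set of payoff matrices of Lebesgue measure zero. In the next proposition, a plan takes values in $S$, but the alternative that it selects must still be better than every other member of $A$.

\begin{proposition}\label{prp:generic}
Let $u$ be generic, and let $S \subseteq A$ have at least two members. The following conditions are equivalent.
\begin{enumerate}
\item[(i)] Every ID-consistent plan on a countable tree, with values in $S$, is $u$-rational.
\item[(ii)] Every splitting plan with values in $S$ is $u$-rational.
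\item[(iii)] For each $a \in S$, $S \setminus \{a\}$ is an optimal set.
\end{enumerate}
\end{proposition}

\begin{proof}
First it is shown that each nonempty subset $T'$ of an optimal set $T = \opt(\mu)$ is an optimal set. On the rows in $T$, the columns in $\supp \mu$ and the column of ones are linearly dependent. By genericity, $|T| \le |\supp \mu|$. By genericity again, the vectors $u_a$, for $a \in T$, have linearly independent restrictions to $\supp \mu$. Hence some $w$ that vanishes off $\supp \mu$ satisfies $w \cdot u_a = 1$ on $T'$ and $w \cdot u_a = 0$ on $T \setminus T'$. For small $\varepsilon > 0$, $\mu + \varepsilon w$ is nonnegative and $\opt(\mu + \varepsilon w) = T'$.

Clearly (i) implies (ii). Assume (ii). If $A$ is an optimal set, then (iii) follows from the preceding paragraph. If not, then $U\mu \neq 0$ for every belief, so $K$ is pointed. Lemma \ref{lem:pointed} shows that each $S \setminus \{a\}$ is contained in an optimal set, and (iii) follows again.

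Assume (iii), so that all nonempty proper subsets of $S$ are optimal sets. Let $\zeta$ be as in (i), and let $a \neq \zeta(x)$. If $a \in S$, choose $\beta$ so that $T(x,\beta)$ omits $a$. If $a \notin S$, choose $\beta$ so that $T(x,\beta)$ omits some member of $S \setminus \{\zeta(x)\}$. In both cases, $T(x,\beta)$ is a proper subset of $S$ that omits $a$. Lemma \ref{lem:branches} gives (i).
\end{proof}

Taking $S = A$ shows that, for generic $u$, the conditions of propositions \ref{prp:finite} and \ref{prp:infinite} coincide.

\section{The number of states of nature}\label{sec:count}

\subsection{Logarithmically many states are necessary and sufficient for finite trees}

Now let payoffs, as well as beliefs, be imputed to the agent. Define $\rho(\zeta)$ to be the least number of states in a decision problem $u$ for which $\zeta$ is $u$-rational.

Let $d(m)$ be the least $d$ such that $\R^d$ contains $m$ strictly antipodal points. Since $m \ge 3$, $d(m) \ge 2$. For $d \ge 2$, a strictly antipodal set in $\R^d$ has at most $2^d - 1$ points \citep{DG}, and there is one with $2^{d-1}+1$ points \citep[corollary 2]{GH}. Hence
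\begin{equation}\label{eqn:dm}
\lceil \log_2 (m+1) \rceil \le d(m) \le \lceil \log_2 (m-1) \rceil + 1 .
\end{equation}
These bounds differ by at most one. Both equal $j+1$ when $m = 2^j$ and $j \ge 2$.

\begin{proposition}\label{prp:count}
Let there be $m \ge 3$ alternatives.
\begin{enumerate}
\item[(i)] A single decision problem with $d(m)+1$ states rationalizes every ID-consistent finite tree plan. The equality $\rho(\zeta) = d(m)+1$ holds for some such plan of depth $d(m)+1$, and for almost all ID-consistent plans on $\X_n$.
\item[(ii)] For $n \ge 2$, the maximum of $\rho$ over ID-consistent finite tree plans of depth at most $n$ is at least $\min\{2n-1, d(m)\}$ and at most $\min\{2n+2, d(m)+1\}$.
\item[(iii)] Every SCEU-rational plan, on any e-structure, satisfies $\rho(\zeta) \le m$. Equality holds for some ID-consistent plan on a countable tree, and for some ID-consistent, SCEU-rational plan on a finite e-structure.
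\end{enumerate}
\end{proposition}

Parts (i) and (ii) are proved here, and part (iii) in the next subsection. To \emph{join} finitely many tree plans is to make their roots the successors of a new root, which is assigned an arbitrary alternative. Each of the plans occurs in the join. If they are ID consistent and do not all make the same choice at their roots, then the join is ID consistent. For $n \ge 2$, let $\zeta_n$ be the join of all combs of depth $n-1$. It is an ID-consistent finite tree plan of depth $n$.

\begin{proof}[Proof of Proposition \ref{prp:count}(i)]
Let $|\Theta| = d(m)+1$, and take the vectors $u_a$ to be strictly antipodal points of the hyperplane on which coordinates sum to zero. With $\mu^*$ uniform, $u$ is antipodal, and proposition \ref{prp:finite} applies.

Now let $u$ be any decision problem with $k \le d(m)$ states. The images of the vectors $u_a$ in $\R^\Theta / \R\one$, which has dimension $k-1$, are not strictly antipodal. Lemma \ref{lem:heavy} provides a heavy pair whose payoff vectors differ by a constant, with $|\supp p| + |\supp q| \le k+2$. One of the two lotteries dominates the other. Name them so that $p$ dominates $q$. Since $|\supp q| \le d(m)+1$, corollary \ref{cor:comb} shows that some comb of depth $d(m)$ is not $u$-rational.

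So $\rho(\zeta) \ge d(m)+1$ whenever all combs of depth $d(m)$ occur in $\zeta$. They all occur in $\zeta_{d(m)+1}$. There are finitely many of them, so by lemma \ref{lem:occur} they all occur in almost all ID-consistent plans on $\X_n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:count}(ii)]
Let $u$ have $k \le \min\{2n-2, d(m)-1\}$ states. Lemma \ref{lem:heavy}, applied in $\R^\Theta$ itself, provides a heavy pair with equal payoff vectors and $|\supp p| + |\supp q| \le 2n+1$. Each lottery dominates the other, so they can be named so that $|\supp q| \le n$. By corollary \ref{cor:comb}, some comb of depth $n-1$ is not $u$-rational, and hence neither is $\zeta_n$. This proves the lower bound.

In view of (i), it remains to show that $2n+2$ states suffice.\footnote{The polynomials used for this purpose are the ones that show cyclic polytopes to be neighborly. Cf.\ \citet{Gale}.} Identify $A$ with $\{1, \dotsc, m\}$. For each nonempty $T \subseteq A$ with $|T| \le n+1$, list $T$ as $c_0, \dotsc, c_n$, with repetitions if necessary, and expand
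\[
-\prod_{i=0}^n (t - c_i)^2 = -t^{2n+2} + \sum_{j=1}^{2n+1} \xi_T(j) \, t^j + \text{constant}.
\]
The finitely many points $\xi_T \in \R^{2n+1}$ lie in some simplex. Let $\Theta$ be the set of its $2n+2$ vertices, and put $u_a(\theta) = -a^{2n+2} + \sum_j \theta(j) a^j$. If $\mu$ is the belief with mean $\xi_T$, then $\opt(\mu) = T$. In a tree of depth at most $n$, each set $T(x,\beta)$ has at most $n+1$ members, so it is an optimal set. By lemma \ref{lem:branches}, every ID-consistent plan on such a tree is $u$-rational.
\end{proof}

\subsection{Infinite or overlapping evidence can require $m$ states}

\begin{lemma}\label{lem:few}
If $|\Theta| < m$, then some lottery dominates a different lottery.
\end{lemma}

\begin{proof}
The linear map $\alpha \mapsto \sum_a \alpha(a) u_a$, from $Z$ to $\R^\Theta/\R\one$, has a nonzero vector in its kernel. The normalized positive and negative parts of that vector are lotteries whose payoff vectors differ by a constant.
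\end{proof}

By this lemma and propositions \ref{prp:finite}--\ref{prp:generic}, an antipodal problem with fewer than $m$ states is not generic, and is subject to the exponential bound on margins.

\begin{example}\label{xmpl:overlap}
For each nonempty proper subset $S$ of $A$, introduce a leaf $z_S$, and assign to it some alternative $c_S \in S$. For each $a \notin S$ and $b \in S$, introduce a leaf $x_{Sab}$, assigned $a$, and an e-state $y_{Sab}$, assigned $b$, with $Y(y_{Sab}) = \{ z_S, x_{Sab} \}$. The e-states $y_{Sab}$ are the successors of the root. This is an e-structure, since it is isomorphic to a family of nonempty sets of leaves, ordered by inclusion, that contains all singletons and the full set.
\end{example}

\begin{claim}\label{clm:overlap}
For a suitable choice at the root, the plan in example \ref{xmpl:overlap} is ID consistent and SCEU rational. If it is $u$-rational, then no lottery dominates a different lottery.
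\end{claim}

\begin{proof}
The plan is not constant on the successors of any non-leaf, so it is ID consistent. Take the leaves as equally likely sample points. At $z_S$, give utility $5/4$ to $c_S$, utility $1$ to the rest of $S$, and utility $0$ to the other alternatives. At $x_{Sab}$, give utility $0$ to $a$, utility $-1/2$ to $b$, and utility $-2$ to the others. Summed over the two leaves below $y_{Sab}$, the utility of $b$ is at least $1/2$ and that of any other alternative is at most $0$. So \eqref{eqn:sceu} holds except possibly at the root. Perturb the utilities slightly, so as to preserve those strict inequalities and make one alternative uniquely best at the root, and assign that alternative to the root.

Suppose that the plan is $u$-rational, and put $\mu(x)(\theta) = \pi(\event(x) \cap \tau^{-1}(\theta))$. The event $\event(y_{Sab})$ is the disjoint union of $\event(z_S)$ and $\event(x_{Sab})$. So, for $a \notin S$ and $b \in S$,
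\[
\mu(z_S) \cdot (u_b - u_a) = \mu(y_{Sab}) \cdot (u_b - u_a) + \mu(x_{Sab}) \cdot (u_a - u_b) > 0 .
\]
If $p$ and $q$ have disjoint supports and $S = \supp q$, then $q$ is strictly better than $p$ under $\mu(z_S)$. Thus $p$ does not dominate $q$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:count}(iii)]
Let $\event$, $\pi$, and $(f_a)$ satisfy \eqref{eqn:sceu}. Take $\Theta = A$, with $u_a(\theta) = 1$ if $\theta = a$ and $u_a(\theta) = 0$ otherwise. Extend $\pi$ to $\Omega \times \Theta$ by giving $\theta$ the conditional probability
\[
\frac1m + \varepsilon \Bigl[ f_\theta(\omega) - \frac1m \sum_b f_b(\omega) \Bigr],
\]
which is positive for small $\varepsilon > 0$ because the functions $f_a$ are bounded. The embedding $x \mapsto \event(x) \times \Theta$ shows that the plan is $u$-rational. So $\rho(\zeta) \le m$.

Let $\zeta$ be the join of the $m$ infinite combs $\eta_a$. They do not all make the same choice at their roots, since $\eta_a$ does not begin with $a$. So $\zeta$ is ID consistent. By proposition \ref{prp:infinite}, it is rationalized by the problem just defined. With fewer than $m$ states, lemma \ref{lem:few} and the proof of proposition \ref{prp:infinite} show that some $\eta_a$ is not rational. Hence $\rho(\zeta) = m$.

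For the finite e-structure of example \ref{xmpl:overlap}, equality follows from claim \ref{clm:overlap} and lemma \ref{lem:few}.
\end{proof}

\section{Concluding remarks}\label{sec:remarks}

\subsection{Antecedent research}

The equivalence between consistency and rationality, when payoffs can be chosen freely, is due to \citet{GP} and, in the form used here, to \citet{BG}. \citet{SY} obtain it for reports of the most likely state, when the subject does not regard the amount of evidence disclosed as being itself informative. For trees, that is an instance of the sufficiency of condition (iii) in proposition \ref{prp:infinite}, which is the part of this article that is closest to earlier work. The contributions made here are the necessity results, the wider class of antipodal problems for finite trees, and the numbers of states.

\citet{DL} fix an arbitrary dynamic payoff function and show, by duality, that observed choices can be rationalized unless a suitable deviation rule dominates them. That criterion is applied to one set of observations at a time. Proposition \ref{prp:finite} concerns all finite tree plans at once, and its requirement of strict optimality is essential: under weak optimality, the belief $\mu^*$ alone would rationalize everything. \citet{DR} leave payoffs unknown but assume two states, and derive restrictions from the presence of several agents who learn together.

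The bounds \eqref{eqn:dm} are taken from convex geometry and are not improved here. So, for general $m$, the number $d(m)+1$ is identified only to within one. The theorem of \citet{DG} has been put to a related use by \citet{LGA}, who count pairwise distinguishable states in general probabilistic theories. Lemma \ref{lem:heavy} is a duality argument of a standard kind, similar to the criterion for neighborliness used by \citet{LN}.

\subsection{No fixed depth suffices to test antipodality}

The depth of tree needed to expose a failure of antipodality cannot be bounded uniformly over decision problems. Fix $n \ge 1$, and divide $2n+4$ alternatives into two halves. Let $q$ be uniform on one half. Let $p$ have the other half as its support, with largest weight $1 - 1/(n+2)$. Take the states to be the members of a basis of $\{ v \in Z \mid p \cdot v = q \cdot v\}$, together with their negatives, and put $u_a(v) = v(a)$. Then $K$ is that subspace.

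A nonempty set $T$ of at most $n+1$ alternatives contains neither half. So there is a vector $v \in \R^A$ that is zero on $T$ and negative elsewhere, with $p \cdot v = q \cdot v = -1$. Subtracting its mean shows that $T$ is an optimal set. By lemma \ref{lem:branches}, every ID-consistent finite tree plan of depth at most $n$ is $u$-rational. Yet $p$ and $q$ are a heavy pair, so by corollary \ref{cor:comb} some comb of depth $n+1$ is not.

\subsection{Evidence that does not form a tree}

\citet{BG} show that ID consistency is neither necessary nor sufficient for SCEU rationality on general e-structures. They observe that their Bayesian agent is na\"ive about how evidence is obtained, a theme that they develop in \citet{BG2}. Consider instead an agent who conditions on the route by which an e-state has been reached. In a finite e-structure, separativeness gives each non-leaf at least two successors, so the paths that proceed from the root through successors form a tree. A plan induces a plan on that tree, by assigning to each path the choice made at its endpoint, and either plan is ID consistent iff the other is.

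Proposition \ref{prp:finite} therefore applies. If $u$ is antipodal, then a plan on any finite e-structure is ID consistent iff the induced plan is $u$-rational. For this agent, $d(m)+1$ states always suffice, even in example \ref{xmpl:overlap}, where an agent who conditions only on the event $\event(x)$ requires $m$.

\begin{thebibliography}{99}

\bibitem[Borhani and Green(2018a)]{BG}
F.~Borhani and E.~J. Green. A parsimonious theory of evidence-based choice. arXiv:1602.07586, 2016; revised 2018.

\bibitem[Borhani and Green(2018b)]{BG2}
F.~Borhani and E.~J. Green. Identifying the occurrence or non occurrence of cognitive bias in situations resembling the Monty Hall problem. arXiv:1802.08935, 2018.

\bibitem[Danzer and Gr\"unbaum(1962)]{DG}
L.~Danzer and B.~Gr\"unbaum. \"Uber zwei Probleme bez\"uglich konvexer K\"orper von P.~Erd\H{o}s und von V.~L. Klee. \emph{Mathematische Zeitschrift}, 79:95--99, 1962.

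\bibitem[de~Oliveira and Lamba(2025)]{DL}
H.~de~Oliveira and R.~Lamba. Rationalizing dynamic choices. arXiv:2504.05251, 2025.

\bibitem[Deb and Renou(2021)]{DR}
R.~Deb and L.~Renou. Dynamic choices and common learning. arXiv:2105.03683, 2021.

\bibitem[Gale(1963)]{Gale}
D.~Gale. Neighborly and cyclic polytopes. In \emph{Convexity}, Proceedings of Symposia in Pure Mathematics 7, pages 225--232. American Mathematical Society, 1963.

\bibitem[Gerencs\'er and Harangi(2019)]{GH}
B.~Gerencs\'er and V.~Harangi. Acute sets of exponentially optimal size. \emph{Discrete \& Computational Geometry}, 62:775--780, 2019. arXiv:1709.03411.

\bibitem[Green and Park(1996)]{GP}
E.~J. Green and I.-U. Park. Bayes contingent plans. \emph{Journal of Economic Behavior and Organization}, 31:225--236, 1996.

\bibitem[Gr\"unbaum(1963)]{Gr}
B.~Gr\"unbaum. Strictly antipodal sets. \emph{Israel Journal of Mathematics}, 1:5--10, 1963.

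\bibitem[Lami et~al.(2022)]{LGA}
L.~Lami, D.~Goldwater, and G.~Adesso. A post-quantum associative memory. arXiv:2201.12305, 2022.

\bibitem[Linial and Novik(2006)]{LN}
N.~Linial and I.~Novik. How neighborly can a centrally symmetric polytope be? \emph{Discrete \& Computational Geometry}, 36:273--281, 2006.

\bibitem[Savage(1972)]{Savage}
L.~J. Savage. \emph{The Foundations of Statistics}. Dover, second edition, 1972. First edition, 1954.

\bibitem[Shmaya and Yariv(2016)]{SY}
E.~Shmaya and L.~Yariv. Experiments on decisions under uncertainty: a theoretical framework. \emph{American Economic Review}, 106:1775--1801, 2016.

\end{thebibliography}

\end{document}
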